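\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vt}{\boldsymbol{\theta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{On Sharpness of Error Bounds for Neural Network and Ridge
Approximation in the Saturation Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lipschitz function of $d$ variables can be approximated uniformly with error
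$O(n^{-1/d})$ by $n$ neurons and with error $O(n^{-1/(d-1)})$ by $n$ arbitrary
ridge functions. We ask whether a single Lipschitz function can require these
orders. This is the case that sharpness theorems based on the uniform
boundedness principle leave out, and it is the counterpart of Newman's problem
in rational approximation. For $d\geq 3$ the answer is no: both orders improve
to little-$o$ for each function and each smooth non-polynomial activation
function. In the plane, Besicovitch sets yield counterexamples for ridge
approximation. Given $J\subset\N$, a Lipschitz function with error at least
$c/n$ for all $n=2^j$, $j\in J$, exists if and only if $\sum_{j\in J}1/j$
converges. All results are proved for the saturation classes of moduli of
smoothness of arbitrary order.
\end{abstract}

\section{Introduction}

For an activation function $\sigma:\R\to\R$, networks with $d$ inputs and a
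single hidden layer of $n$ neurons realize the set
\[
\cM_n:=\Big\{\sum_{k=1}^n a_k\sigma(\vw_k\cdot\vx+c_k):
a_k,c_k\in\R,\ \vw_k\in\R^d\Big\}.
\]
If each summand may have its own profile, one obtains sums of ridge functions,
\[
\cR_n:=\Big\{\sum_{k=1}^n u_k(\vw_k\cdot\vx):
u_k:\R\to\R\text{ locally integrable},\ \vw_k\in\R^d\Big\}.
\]
We call $\sigma$ \emph{admissible} if there is an open interval on which it is
infinitely differentiable and not a polynomial. For admissible $\sigma$, and
for $d\geq2$ in the case of $\cR_n$, the errors of best uniform approximation
on a bounded Lipschitz domain $\Omega$ satisfy the Jackson estimates
\begin{equation}\label{jackson}
E(\cM_n,f)\leq C\omega_r\big(f,n^{-1/d}\big)_\infty,\qquad
E(\cR_n,f)\leq C\omega_r\big(f,n^{-1/(d-1)}\big)_\infty
\end{equation}
for large $n$, see \cite[Theorem 2.1]{GoebbelsM}, cf.~\cite{Mhaskar,Pinkus}.
Both are inherited from polynomial approximation.

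Much is known about the worst case over a Sobolev ball. The order
$n^{-r/(d-1)}$ is exact for ridge functions, as shown by Maiorov \cite{Maiorov}
in $L^2$ and by Gordon, Maiorov, Meyer and Reisner \cite{GMMR} in the sup-norm.
For the logistic function, $n^{-r/d}$ is exact up to a logarithmic factor
\cite{MaiorovMeir}. Recent papers reach this order with prescribed inner
weights \cite{FuWang,LiMaoXu}. In worst case lower bounds, the function that is
hard to approximate changes with $n$.

Goebbels \cite{GoebbelsU,GoebbelsM} obtained counterexamples that do not depend
on $n$ from a non-linear version of the quantitative uniform boundedness
principle of Dickmeis, Nessel and van Wickeren \cite{DNW}. They belong to the
classes given by $\omega_r(f,\delta)=O(\omega(\delta^r))$, where the abstract
modulus $\omega$ has to satisfy $\omega(\delta)/\delta\to\infty$ for
$\delta\to0+$. This condition excludes the \emph{saturation class}
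\[
\cS_r(\Omega):=\{f\in C(\overline\Omega):
\omega_r(f,\delta)_\infty=O(\delta^r)\},
\]
which for $r=1$ consists of the ordinary Lipschitz functions. We ask whether
(\ref{jackson}) is sharp for some fixed $f\in\cS_r(\Omega)$.

In $L^p$, $1<p<\infty$, the corresponding question is trivial, because smooth
functions are dense in the saturation class. In the sup-norm the answer depends
on the method. Polynomials of degree $k$ do not approximate $\max\{x,0\}^r$ on
$[-1,1]$ with error $o(k^{-r})$. In contrast, Newman conjectured and Popov
\cite{Popov} proved that rational functions of degree $k$ approximate each
univariate Lipschitz function with error $o(1/k)$, see also
\cite{PetrushevPopov}. Rational functions can place their poles where $f$ is
rough. For $d\geq2$ it is not evident that ridge functions can do anything
similar, since each of them is constant along whole hyperplanes.

In Section \ref{secdirect} we refine (\ref{jackson}) to an estimate in which
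the sup-norm error is essentially controlled by the $L^2$-modulus. For $d\geq3$,
each admissible $\sigma$ and each $f\in\cS_r(\Omega)$, it gives
\[
E(\cM_n,f)=o\big(n^{-r/d}\big),\qquad E(\cR_n,f)=o\big(n^{-r/(d-1)}\big).
\]
For $d=2$ the estimate contains a factor $\sqrt{\log n}$. In Section
\ref{seccount} we show that this reflects a real obstruction: there is
$f\in\cS_r(\Omega)$ with $E(\cR_n,f)\neq o(n^{-r})$. We also determine exactly
how often such a function can be badly approximable. The possible sets of
dyadic scales $n=2^j$ are those with $\sum 1/j<\infty$.

We are not aware of an earlier discussion of this question. The closest result
is the sup-norm estimate of Mao, Siegel and Xu \cite{MSX} for ReLU$^k$ networks
on an $L^2$-Sobolev space, which rests on discrepancy theory. It can be
transferred to some standard activation functions, and we use it for that
purpose in Theorem \ref{thstandard}. It does not cover general admissible
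$\sigma$, and it does not give the order $n^{-r/(d-1)}$ for $\cR_n$.

Several tools in our proofs are classical. We combine Maurey's random sampling,
cf.~\cite{Barron}, with an iterated truncation of the kind used by de Leeuw,
Kahane and Katznelson \cite{LKK}, and with C\'ordoba's overlap estimate
\cite{Cordoba}. The idea of placing waves with random signs on a Besicovitch set
goes back to Fefferman \cite{Fefferman}. The special role of the plane
corresponds to the fact that null sets containing a hyperplane in every
direction exist for $d=2$ but not for $d\geq3$, see \cite{Falconer,Marstrand}.

\section{Notation and Direct Estimates}\label{secdirect}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $B$ the open unit ball,
and $r\in\N$. For $f\in C(\overline\Omega)$ and a set $S$ of functions, let
\[
E(S,f)=E(S,f)_\Omega:=\inf_{g\in S}\ \sup_{\vx\in\overline\Omega}|f(\vx)-g(\vx)|.
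\]
The modulus $\omega_r(f,\delta)_p$ is the supremum, over $|\vy|\leq\delta$, of
the $L^p$-norm of the $r$th difference $\Delta^r_{\vy}f$ on the set of all $\vx$
with $[\vx,\vx+r\vy]\subset\Omega$. We abbreviate
\[
\omega_r^*(f,\delta)_p:=\omega_r(f,\delta)_p+\delta^r\|f\|_{C(\overline\Omega)},
\]
so that $\omega_r^*(f,\lambda\delta)_p\leq(1+\lambda)^r\omega_r^*(f,\delta)_p$.
Positive constants $c$, $C$ may change from line to line. Unless indicated
otherwise, they depend at most on $d$, $r$ and $\Omega$. The sets $\cM_n$ and
$\cR_n$ are invariant under translations and dilations, so in this section we
assume $\Omega\subset B$. Here $\|\cdot\|_p$ is the norm on the whole space, and
$d\vt$ is the rotation invariant probability measure on the unit sphere.

Let $\cQ_{s,k}$ be the set of sums of $s$ ridge functions whose profiles are
polynomials of degree less than $k$, and let $P_{k}$ be the space of polynomials
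in $d$ variables of degree at most $k$. For admissible $\sigma$ one has
\begin{equation}\label{polys}
\cQ_{s,k}\subset\cR_s\cap\overline{\cM_{sk}},\qquad P_{k-1}=\cQ_{k^{d-1},k},
\end{equation}
with closure in the sup-norm on $\overline B$, see \cite[pp.~157, 164]{Pinkus}
or \cite[Section 2]{GoebbelsM}.

Fix a radial Schwartz function $\Phi$ with $0\leq\widehat\Phi\leq1$,
$\widehat\Phi(\xi)=1$ for $|\xi|\leq1$ and $\widehat\Phi(\xi)=0$ for
$|\xi|\geq2$. For $m\in\N$ let $V_mF:=F*m^d\Phi(m\,\cdot)$. Let $\tilde f$ be
the Stein extension of $f$ to $\R^d$. The extension operator is linear and
bounded on all spaces $W^k_p$, $k\geq0$, $1\leq p\leq\infty$, see
\cite[Chapter VI]{Stein}. We have $\|V_mg\|_p\leq C\|g\|_p$ and
$\|g-V_mg\|_p\leq Cm^{-r}\|g\|_{W^r_p}$. Therefore, the equivalence of moduli
and K-functionals \cite{JohnenScherer} gives
\begin{equation}\label{smooth}
\|\tilde f-V_m\tilde f\|_p\leq C\omega_r^*(f,1/m)_p,\qquad p\in\{2,\infty\}.
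\end{equation}
If $g$ is bounded with spectrum in $\{|\xi|\leq2m\}$, then Bernstein's
inequality on lines through the origin shows that its Taylor polynomial
$q\in P_{12m-1}$ satisfies
\begin{equation}\label{taylor}
\|g-q\|_{C(\overline B)}\leq\frac{(2m)^{12m}}{(12m)!}\|g\|_\infty
\leq2^{-12m}\|g\|_\infty .
\end{equation}
If $g$ is a sum of $s$ smooth ridge functions, then $q\in\cQ_{s,12m}$.

For $m\geq2$ let
\[
\ell(m):=\begin{cases}\log_2m,&d=2,\\ 1,&d\geq3.\end{cases}
\]
The following form of C\'ordoba's argument \cite{Cordoba} is the source of the
distinction between these two cases.

\begin{lemma}[Overlap]\label{laoverlap}
Let $d\geq2$, $m\geq2$, and let $H_{\vt}(t)\geq0$ be measurable in $(\vt,t)$
with $\|H_{\vt}\|_1\leq1$ and $\|H_{\vt}\|_\infty\leq m$ for all unit vectors
$\vt$. Then for each $\vy\in\R^d$
\[
\int_{\vy+B}\Big(\int H_{\vt}(\vt\cdot\vx)\,d\vt\Big)^2d\vx\leq C\ell(m).
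\]
\end{lemma}

\begin{proof}
Let $\gamma\in(0,\pi)$ be the angle between $\vt$ and $\vt'$. The integral of
$H_{\vt}(\vt\cdot\vx)H_{\vt'}(\vt'\cdot\vx)$ over $\vy+B$ is at most $Cm$. By
taking $\vt\cdot\vx$ and $\vt'\cdot\vx$ as coordinates in the plane spanned by
the two vectors, one sees that it is also at most $C/\sin\gamma$. Integration
over $\vt$ and $\vt'$ leads to the bound
\[
C\int_0^\pi\min\Big\{m,\frac1{\sin\gamma}\Big\}\sin^{d-2}\gamma\,d\gamma
\leq C\ell(m).\qedhere
\]
\end{proof}

The next lemma replaces a band-limited function by few ridge polynomials. The
error is uniformly small, apart from a remainder that has twice the bandwidth
but a smaller $L^2$-norm.

\begin{lemma}[Sampling and Truncation]\label{lasample}
Let $d\geq2$, $0<\eta\leq1$, and let $m\geq2$ and $1\leq s\leq m^{d-1}$ be
integers. For each real $F\in L^2(\R^d)$ there are $q\in\cQ_{s,12m}$ and a real
$F'\in L^2(\R^d)$ with $\|F'\|_2\leq\eta\|F\|_2$ and
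\[
\|V_mF-q-V_{2m}F'\|_{C(\overline B)}\leq
\frac C\eta\Big(\frac{m^{d-1}}s\Big)^{3/2}\sqrt{\ell(m)}\,\|F\|_2 .
\]
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
$V_mF(\vx)=\int u_{\vt}(\vt\cdot\vx)\,d\vt$ with the real functions
\[
u_{\vt}(t):=c_d\int_{-2m}^{2m}\widehat F(\tau\vt)\,
\widehat\Phi(\tau\vt/m)\,|\tau|^{d-1}e^{i\tau t}\,d\tau ,
\]
which are defined for almost all $\vt$. By Plancherel's theorem and the
Cauchy--Schwarz inequality,
\[
W:=\int\|u_{\vt}\|_2^2\,d\vt\leq Cm^{d-1}\|F\|_2^2,\qquad
\|u_{\vt}\|_\infty^2\leq m\|u_{\vt}\|_2^2 .
\]
We may assume $W>0$. Draw $\vt$ with probability density
$\varrho(\vt):=\frac12(1+\|u_{\vt}\|_2^2/W)$ and put
$X(\vx):=u_{\vt}(\vt\cdot\vx)/\varrho(\vt)$. Then $\EE X=V_mF$. Since
$\varrho(\vt)\geq\|u_{\vt}\|_2/\sqrt W$, we have $|X|\leq\sqrt{mW}$. Moreover,
\[
\EE X(\vx)^2=2W\int H_{\vt}(\vt\cdot\vx)\,d\vt,\qquad
H_{\vt}:=\frac{u_{\vt}^2}{2W\varrho(\vt)},
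\]
and $H_{\vt}$ satisfies the assumptions of Lemma \ref{laoverlap}. Thus, for all
$\vy$,
\[
\int_{\vy+B}(\EE X^2)^2\leq CW^2\ell(m),\qquad
\int_{\vy+B}\EE X^4\leq mW\int_{\vy+B}\EE X^2\leq CmW^2 .
\]
Let $g$ be the mean of $s$ independent copies of $X$, and let $e:=V_mF-g$.
Expanding the fourth power gives
$\EE e^4\leq3s^{-2}(\EE X^2)^2+16s^{-3}\EE X^4$ at each point. With
$\Lambda:=m^{d-1}/s\geq\max\{1,m/s\}$ we get
\[
\EE\int_{\vy+B}e^4\leq C\frac{W^2}{s^2}\Big(\ell(m)+\frac ms\Big)
\leq C\Lambda^3\ell(m)\|F\|_2^4 .
\]
We integrate this inequality against $(1+|\vy|)^{-2d}\,d\vy$ and then fix a
sample with
\begin{equation}\label{fourth}
\int_{\R^d}e(\vx)^4(1+|\vx|)^{-2d}\,d\vx\leq C_1^2\Lambda^3\ell(m)\|F\|_2^4 .
\end{equation}

Put $\lambda:=C_1\eta^{-1}\Lambda^{3/2}\sqrt{\ell(m)}\,\|F\|_2$. Let
$F'(\vx):=e(\vx)$ where $|e(\vx)|>\lambda(1+|\vx|)^d$, and $F'(\vx):=0$
elsewhere. By (\ref{fourth}),
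\[
\|F'\|_2^2\leq\lambda^{-2}\int e(\vx)^4(1+|\vx|)^{-2d}\,d\vx\leq\eta^2\|F\|_2^2 .
\]
The function $e$ is an absolutely convergent superposition of exponentials with
frequencies $|\xi|\leq2m$. Hence $e=V_{2m}e$, that is,
\[
V_mF-g-V_{2m}F'=V_{2m}(e-F').
\]
Because $|e-F'|\leq\lambda(1+|\vx|)^d$ and $\Phi$ is a Schwartz function, the
right side is bounded by $C\lambda$ on $\overline B$. Finally,
$\|g\|_\infty\leq\sqrt{mW}\leq Cm^{d/2}\|F\|_2$. By (\ref{taylor}), we can
replace $g$ by some $q\in\cQ_{s,12m}$ with an additional error of at most
$C\|F\|_2$.
\end{proof}

\begin{theorem}[Direct Estimate with Two Moduli]\label{thdirect}
Let $d\geq2$ and let $\sigma$ be admissible. There are constants $C$ and $n_0$
such that for all $f\in C(\overline\Omega)$ and all integers $n\geq n_0$,
$K\geq2$
\begin{equation}\label{direct}
E(\cM_n,f)\leq C\Big[\omega_r^*\Big(f,\frac\delta K\Big)_\infty
+K^{3d/2}\sqrt{\ell(Kn)}\;\omega_r^*(f,\delta)_2\Big]
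\end{equation}
with $\delta=n^{-1/d}$. The same bound holds for $E(\cR_n,f)$ with
$\delta=n^{-1/(d-1)}$.
\end{theorem}

\begin{proof}
Let $m\geq2$ be an integer and $F_0:=\tilde f-V_m\tilde f$. Since
$V_{Km}V_m=V_m$,
\begin{equation}\label{split}
\tilde f=V_m\tilde f+V_{Km}F_0+(\tilde f-V_{Km}\tilde f).
\end{equation}
The last summand is estimated by (\ref{smooth}). By (\ref{polys}) and
(\ref{taylor}), the first one differs on $\overline B$ from an element of
$\cQ_{(12m)^{d-1},12m}$ by at most $Cm^{-r}\|f\|_{C(\overline\Omega)}$.

For the middle summand, put
\[
m_i:=2^iKm,\qquad s_i:=\Big\lfloor\frac{m^{d-1}}{4^iK}\Big\rfloor,\qquad
\eta:=4^{-(d+1)},
\]
and let $I\geq0$ be the first index with $s_I=0$. For $i=0,\dots,I-1$ we apply
Lemma \ref{lasample} to $F_i$ with parameters $m_i$, $s_i$, $\eta$. This defines
$q_i\in\cQ_{s_i,12m_i}$ and $F_{i+1}:=F_i'$, and we have
$\|F_i\|_2\leq\eta^i\|F_0\|_2$. For $i<I$,
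\[
\frac{m_i^{d-1}}{s_i}\leq2K^d2^{(d+1)i},\qquad \ell(m_i)\leq(i+1)\ell(Km).
\]
From $m^{d-1}<4^IK$ it follows that
$m_I^{d/2}\leq m_I^{d-1}\leq K^d2^{(d+1)I}$. The last remainder therefore
satisfies
\[
\|V_{m_I}F_I\|_\infty\leq Cm_I^{d/2}\|F_I\|_2\leq CK^d\|F_0\|_2 .
\]
Summation of the errors gives
\begin{align*}
\Big\|V_{Km}F_0-\sum_{i<I}q_i\Big\|_{C(\overline B)}
&\leq CK^{3d/2}\sqrt{\ell(Km)}\,\|F_0\|_2
\sum_{i=0}^\infty\sqrt{i+1}\;2^{-(d+1)i/2}\\
&\leq CK^{3d/2}\sqrt{\ell(Km)}\;\omega_r^*(f,1/m)_2 .
\end{align*}
The numbers of directions and of neurons needed for $\sum q_i$ do not grow with
$K$:
\[
\sum_{i<I}s_i\leq m^{d-1},\qquad \sum_{i<I}12m_is_i\leq24m^d .
\]
By (\ref{polys}), the whole approximant lies in
$\cR_{C_2m^{d-1}}\cap\overline{\cM_{C_2m^d}}$ with $C_2:=12^d+24$. Now choose
$m$ maximal with $C_2m^d\leq n$ or with $C_2m^{d-1}\leq n$, respectively.
\end{proof}

A function in the saturation class may have a sup-norm modulus
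$\omega_{r+1}$ of exact order $\delta^r$, but its $L^2$-modulus is always
smaller. This leads to the following improvement of (\ref{jackson}).

\begin{theorem}[Little-$o$ Estimates]\label{thlittle}
Let $\sigma$ be admissible and $f\in\cS_r(\Omega)$.
\begin{enumerate}
\item[(a)] If $d\geq3$, then $E(\cM_n,f)=o(n^{-r/d})$ and
$E(\cR_n,f)=o(n^{-r/(d-1)})$.
\item[(b)] If $d=2$ and $\varepsilon>0$, then $\sum_{j\in J}1/j<\infty$ for
each of the sets
\[
J=\{j\in\N:E(\cM_{2^j},f)\geq\varepsilon2^{-jr/2}\},\quad
J=\{j\in\N:E(\cR_{2^j},f)\geq\varepsilon2^{-jr}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\omega_r(f,\delta)_2=O(\delta^r)$, the K-functional provides a bounded
sequence in $W_2^r(\Omega)$ that converges to $f$ in $L^2$. Thus
$f\in W^r_2(\Omega)$ and $\tilde f\in W^r_2(\R^d)$. Let
$\beta(\delta):=\delta^{-r}\omega^*_{r+1}(f,\delta)_2$ and
$\delta_j:=2^{-j/2}$. We have
\[
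\omega_{r+1}(f,\delta)_2^2\leq C\int\min\{1,\delta|\xi|\}^{2r+2}
\big|\widehat{\tilde f}(\xi)\big|^2d\xi
\]
and $\sum_j\delta_j^{-2r}\min\{1,\delta_j|\xi|\}^{2r+2}\leq C|\xi|^{2r}$.
It follows that
\begin{equation}\label{square}
\sum_{j=1}^\infty\beta(2^{-j/2})^2<\infty,\qquad
\lim_{\delta\to0+}\beta(\delta)=0 .
\end{equation}
Let $E_n$ be one of the two errors, with the corresponding $\delta=\delta(n)$.
We use Theorem \ref{thdirect} with order $r+1$. Because
$\omega_{r+1}\leq2\omega_r$, there is a constant $C_f$, independent of $n$ and
$K$, such that
\[
\delta^{-r}E_n\leq C_fK^{-r}+CK^{3d/2}\sqrt{\ell(Kn)}\,\beta(\delta).
\]
For $d\geq3$, let first $n\to\infty$ and then $K\to\infty$. For $d=2$, fix $K$
with $C_fK^{-r}\leq\varepsilon/2$. Then each large $j\in J$ satisfies
$1/j\leq C_{K,\varepsilon}\,\beta(\delta(2^j))^2$, and (\ref{square}) applies.
\end{proof}

For $d=1$ there is no such theorem. Let $\sigma=\exp$ and $\Omega=(-1,1)$.
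Borwein and Erd\'elyi \cite{BorweinErdelyi} proved
$|g'(y)|\leq(2n-1)\|g\|_{C[a,b]}/\min\{y-a,b-y\}$ for $g\in\cM_n$ and $a<y<b$.
By iteration, $\|g^{(r+1)}\|_{C[-1/2,1/2]}\leq Cn^{r+1}\|g\|_{C[-1,1]}$. If
$E(\cM_n,f)=o(n^{-r})$, the usual dyadic telescoping sum therefore yields
$\Delta^{r+1}_\delta f(-r\delta)=o(\delta^r)$. For $f(x)=\max\{x,0\}^r$, which
lies in $\cS_r(\Omega)$, this difference equals $\delta^r$.

For the three admissible functions that serve as examples in \cite{GoebbelsM},
the dimensions one and two can be covered with a known result. Let
$k\in\{0,1\}$ and $t:=k+(d+1)/2$. According to \cite[Corollary 1]{MSX}, each
$g\in W^t_2(\R^d)$ can be approximated in $L^\infty(2B)$ by $n$ Heaviside
neurons ($k=0$) or by $n$ ReLU neurons ($k=1$) with an error of at most
\begin{equation}\label{msx}
Cn^{-t/d}\|g\|_{W_2^t(\R^d)} .
\end{equation}

\begin{theorem}[Logistic, Inverse Tangent and ELU Activation]\label{thstandard}
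Let $\sigma(x)$ be $1/(1+e^{-x})$, $\frac12+\frac1\pi\arctan x$, or the ELU
function, which is $x$ for $x\geq0$ and $\alpha(e^x-1)$, $\alpha\neq0$, for
$x<0$. Then $E(\cM_n,f)=o(n^{-r/d})$ for all $d\geq1$ and $f\in\cS_r(\Omega)$.
\end{theorem}

\begin{proof}
We first show that (\ref{msx}) bounds $E(\cM_n,g)_B$. For ELU this holds with
$k=1$, because $\sigma(\lambda x)/\lambda\to\max\{x,0\}$ uniformly as
$\lambda\to\infty$. The other two functions are distribution functions of scale
mixtures of centered normal laws \cite{AndrewsMallows}. So there is a random
vector $\vz\in\R^d$ with a density such that $\vt\cdot\vz$ has distribution
function $\sigma$ for each unit vector $\vt$. If $g_n$ is a network of $n$
Heaviside neurons and $\tau>0$, then $\vx\mapsto\EE g_n(\vx-\tau\vz)$ belongs to
$\cM_n$. Since $g_n$ is bounded and $g$ is continuous, the limit $\tau\to0$
gives $E(\cM_n,g)_B\leq\|g-g_n\|_{L^\infty(2B)}$.

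Now apply this bound with $m^d$ neurons to the middle summand $g=V_{Km}F_0$ of
(\ref{split}). As $\|g\|_{W_2^t}\leq C(Km)^t\|F_0\|_2$, we obtain (\ref{direct})
with $K^t$ in place of $K^{3d/2}\sqrt{\ell(Kn)}$. The proof of Theorem
\ref{thlittle}(a) then applies.
\end{proof}

\section{Sharpness due to Besicovitch Sets}\label{seccount}

In this section $d=2$, $B$ is the unit disc, $|A|$ is the area of a set $A$, and
$\vt_\varphi:=(\cos\varphi,\sin\varphi)$. We show that Theorem
\ref{thlittle}(b) is best possible for $\cR_n$.

The uniform boundedness principle adds up resonance elements with summable
weights. In the saturation case there is no room for such weights. Instead, we
construct resonance elements whose supports are so small that infinitely many of
them can be kept disjoint. We begin with a standard construction of lines that
have many directions but cover little area, cf.~\cite{Keich,Wolff}.

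\begin{lemma}[Compressed Lines]\label{lalines}
Let $\Gamma:=[\frac\pi2,\frac\pi2+\arctan\frac14)$. For each $N\in\N$ there is a
function $b:\Gamma\to[-\frac12,\frac12]$ such that
\[
\{\vx:|\vx|\leq2,\ |\vt_\varphi\cdot\vx-b(\varphi)|\leq4\cdot2^{-N}
\text{ for some }\varphi\in\Gamma\}
\]
is contained in a set of area at most $C/N$.
\end{lemma}

\begin{proof}
Let $t_i:=-2+4i/N$. For $a=\sum_{i\geq1}a_i2^{-i}\in[0,1)$, $a_i\in\{0,1\}$,
consider the line $x_2=L_a(x_1)$ given by
\[
4L_a(x_1):=\sum_{i=1}^Na_i2^{-i}(x_1-t_i)+x_1\sum_{i>N}a_i2^{-i}.
\]
It has slope $a/4$ and distance at most $\frac12$ from the origin. Its equation
can be written as $\vt_\varphi\cdot\vx=b(\varphi)$ with
$\varphi=\frac\pi2+\arctan\frac a4$, which defines $b$.

Let $x_1\in[t_{k-1},t_k]$, $1\leq k\leq N$. The terms with $i\leq k$ add up to
one of at most $2^k$ values. The remaining terms contribute at most
\[
\sum_{i>k}2^{-i}\,\frac{4(i-k+1)}N+2^{1-N}=\frac{12\cdot2^{-k}}N+2^{1-N}
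\]
in absolute value. Hence the vertical section of our set at $x_1$ is covered by
$2^k$ intervals of length $C(2^{-k}/N+2^{-N})$. The total area is at most
$\frac4N\sum_{k=1}^NC(N^{-1}+2^{k-N})\leq C/N$.
\end{proof}

Profiles of ridge functions may be arbitrarily large, so we need functionals
that annihilate them exactly. They come from the orthogonal expansion of Logan
and Shepp \cite{LoganShepp}, which Oskolkov \cite{Oskolkov} applied to ridge
approximation in $L^2$. Let $T_k$ and $U_k$ be the Chebyshev polynomials of the
first and second kind. Then
\[
\int_BU_k(\vt_\varphi\cdot\vx)\,U_l(\vt_\alpha\cdot\vx)\,d\vx=
\begin{cases}\dfrac\pi{k+1}\displaystyle\sum_{j=0}^k
e^{i(k-2j)(\varphi-\alpha)},&k=l,\\[2mm] 0,&k\neq l.\end{cases}
\]
Consider a finite sum
$v(\vx)=\sum_k\int_0^{2\pi}a_k(\varphi)U_k(\vt_\varphi\cdot\vx)\,d\varphi$, where
$a_k$ is a real trigonometric polynomial of degree at most $k$. With
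$a_k^*(\varphi):=\frac12(a_k(\varphi)+(-1)^ka_k(\varphi+\pi))$ it follows that
\begin{align}
\int_Bv(\vx)U_k(\vt_\alpha\cdot\vx)\,d\vx&=\frac{2\pi^2}{k+1}\,a_k^*(\alpha),
\label{moment}\\
\|v\|^2_{L^2(B)}&=\sum_k\frac{2\pi^2}{k+1}\,\|a_k^*\|^2 .\label{parseval}
\end{align}
Here and below, $\|\cdot\|$ without an index is the norm of $L^2(0,2\pi)$.

\begin{lemma}[Prescribed Zeros]\label{lazeros}
Let $m\in\N$ be even and $\alpha_1,\dots,\alpha_n\in\R$. There is a real
trigonometric polynomial $\mu$ of degree at most $m$ that vanishes at all points
$\alpha_i$, $\alpha_i+\pi$ and satisfies $\|1-\mu\|^2\leq4\pi n/m$.
\end{lemma}

\begin{proof}
In the span of the $m+1$ orthogonal functions $e_l(\varphi):=e^{il\varphi}$,
$|l|\leq m/2$, the conditions define a subspace of codimension at most $2n$. The
squared distances of the $e_l$ from this subspace add up to $2\pi$ times the
codimension. So it contains some $p$ with $\|e_l-p\|^2\leq4\pi n/m$ for some $l$.
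Take $\mu:=\operatorname{Re}(e_{-l}\,p)$.
\end{proof}

\begin{lemma}[Resonance Elements with Small Support]\label{lares}
There are absolute constants $c_0,C_0,m_0>0$ with the following property. Let
$m\geq m_0$ be a power of two, and let $A\subset\R^2$ be measurable with
$|A|\leq c_0$. Then there are $h\in C_c^\infty(\R^2)$ and a compact set $Z$ with
$|Z|\leq C_0/\log_2m$ such that
\begin{enumerate}
\item[(a)] $|h|\leq1$, and all partial derivatives of $h$ of order $k$ are
bounded by $C_km^k$, where $C_k$ depends only on $k$;
\item[(b)] for each $\vx\in\supp h$, the distance from $\vx$ to
$\R^2\setminus A$ is at most $1/m$, and the distance from $\vx$ to
$\R^2\setminus Z$ is at least $1/m$;
\item[(c)] $E(\cR_n,h)_B\geq c_0$ for all $n\leq c_0m$.
\end{enumerate}
\end{lemma}

\begin{proof}
All constants are absolute, and $m$ is assumed to be sufficiently large.

\emph{Step 1: Waves along the lines.}
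Let $N:=\lfloor\frac13\log_2m\rfloor$ and $w:=2^{-N}\geq m^{-1/3}$. Take $b$
from Lemma \ref{lalines}. The index $j$ runs over all integers with
$\varphi_j:=\pi j/m\in\Gamma$. Their number lies between $cm$ and $m$. A vector
$\vz$ with $|\vz|\leq\frac14$ and signs $\epsilon_j=\pm1$ will be chosen in
Step 3. Put $b_j:=b(\varphi_j)+\vt_{\varphi_j}\cdot\vz\in[-\frac34,\frac34]$ and
\[
Z_\lambda:=\{\vx:|\vx|\leq\tfrac32,\
|\vt_{\varphi_j}\cdot\vx-b_j|\leq\lambda w\text{ for some }j\},\qquad Z:=Z_4 .
\]
By Lemma \ref{lalines}, $|Z|\leq C/N$. We use the profiles
\[
u_j(t):=m^{-1/4}\,T_{4m}(t)\Big(1-\frac{(t-b_j)^2}4\Big)^{m/2}.
\]
Since $2T_kT_l=T_{k+l}+T_{k-l}$ and $2T_k=U_k-U_{k-2}$, each $u_j$ is a linear
combination of the $U_k$ with $2m\leq k\leq5m$. For $|t|\leq1$,
\begin{equation}\label{profile}
|u_j(t)|\leq m^{-1/4}e^{-m(t-b_j)^2/8},\qquad
|u_j'(t)|\leq Cm^{3/4}e^{-m(t-b_j)^2/16}.
\end{equation}
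For the derivative, use $|T_{4m}'(t)|\leq Cm$ if $|t|\leq\frac78$. Otherwise use
$|T'_{4m}(t)|\leq16m^2$ together with $|t-b_j|\geq\frac18$. On the interval
$|t-b_j|\leq m^{-1/2}$, the last factor of $u_j$ and the mean value of
$T_{4m}^2$ are bounded from below. Thus
\begin{equation}\label{profilenorm}
\frac cm\leq\int_{-1}^1u_j^2\sqrt{1-t^2}\,dt\leq\int_{-1}^1u_j^2\,dt\leq\frac Cm,
\qquad\int_{-1}^1(u_j')^2\,dt\leq Cm .
\end{equation}
Let $\kappa(\varphi)$ be the multiple of
$(\sin(m\varphi/16)/\sin(\varphi/2))^{16}$ with $\int_0^{2\pi}\kappa=1$. This
Jackson kernel has degree at most $m$. It satisfies $\kappa(\varphi)\geq cm$ for
$|\varphi|\leq1/m$, and
\begin{equation}\label{kernel}
0\leq\kappa(\varphi)\leq\frac{Cm}{(1+m|\varphi|)^{16}}\quad(|\varphi|\leq\pi),
\qquad\sum_j\kappa(\varphi-\varphi_j)\leq Cm .
\end{equation}
For a real trigonometric polynomial $\mu$ of degree at most $m$, define
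\[
S(\varphi,t):=\sum_j\epsilon_j\kappa(\varphi-\varphi_j)u_j(t),\qquad
v_\mu(\vx):=\int_0^{2\pi}\mu(\varphi)S(\varphi,\vt_\varphi\cdot\vx)\,d\varphi .
\]
For $\mu=1$ we write $v:=v_1=\sum_j\epsilon_j\psi_j$, where
$\psi_j(\vx):=\int_0^{2\pi}\kappa(\varphi-\varphi_j)
u_j(\vt_\varphi\cdot\vx)\,d\varphi$.

\emph{Step 2: Estimates for all signs and translations.}
The product $\mu S$ has degree at most $2m$ in $\varphi$ and contains only $U_k$
with $k\geq2m$. So (\ref{moment}) and (\ref{parseval}) apply to $v_\mu$. By
(\ref{profilenorm}) and (\ref{kernel}),
$\|S(\varphi,\cdot)\|_{L^2(-1,1)}\leq C\sqrt m$. Hence (\ref{parseval}) and the
orthogonality of the $U_k$ give
\begin{equation}\label{l2bound}
\|v_\mu\|^2_{L^2(B)}\leq\frac Cm\int_0^{2\pi}\mu(\varphi)^2\int_{-1}^1
S(\varphi,t)^2\,dt\,d\varphi\leq C\|\mu\|^2 .
\end{equation}
Let $\vx\in B\setminus Z_2$. For all $j$ and $\varphi$, either $\varphi$ differs
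from $\varphi_j$ by more than $w$ modulo $2\pi$, or
$|\vt_\varphi\cdot\vx-b_j|>w$. In both cases (\ref{profile}) and (\ref{kernel})
show $\kappa(\varphi-\varphi_j)|u_j(\vt_\varphi\cdot\vx)|\leq Cm^{-9}$.
Therefore,
\begin{equation}\label{tail}
|v_\mu(\vx)|\leq Cm^{-8}\|\mu\|,\qquad\vx\in B\setminus Z_2 .
\end{equation}
On $B\cap Z_2$ we use the Cauchy--Schwarz inequality and (\ref{l2bound}).
Together this yields
\begin{equation}\label{l1bound}
\|v_\mu\|_{L^1(B)}\leq CN^{-1/2}\|\mu\| .
\end{equation}

\emph{Step 3: Choice of signs and translation.}
Let the signs and $\vz$ be independent and uniformly distributed. Both functions
$\kappa(\varphi)\pm\kappa(\varphi+\pi)$ have squared norm at least $cm$. So
(\ref{parseval}), (\ref{profilenorm}) and $k\leq5m$ imply
$\|\psi_j\|^2_{L^2(B)}\geq c/m$, and
\[
\EE\|v\|^2_{L^2(B)}=\EE\sum_j\|\psi_j\|^2_{L^2(B)}\geq c_1>0 .
\]
By Jensen's inequality, for $\vx\in B$,
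\begin{equation}\label{jensen}
\sum_j\psi_j(\vx)^2\leq\int_0^{2\pi}H_\varphi(\vt_\varphi\cdot\vx)\,d\varphi,
\qquad H_\varphi:=1_{[-1,1]}\sum_j\kappa(\varphi-\varphi_j)u_j^2 .
\end{equation}
Here $\|H_\varphi\|_1\leq C$ and $\|H_\varphi\|_\infty\leq C\sqrt m$. The mean of
$v^4$ over the signs is at most $3(\sum_j\psi_j^2)^2$. Thus Lemma
\ref{laoverlap} gives $\EE\|v\|^4_{L^4(B)}\leq CN$. Jensen's inequality with
$u_j'$ in place of $u_j$ gives $\EE\|\nabla v\|^2_{L^2(B)}\leq Cm^2$. Each $b_j$
has a probability density bounded by an absolute constant, so
$\EE u_j(t)^2\leq C/m$ for $|t|\leq1$ by (\ref{profile}). With (\ref{jensen}) we
get $\EE\int_{A\cap B}v^2\leq C|A|$.

Consequently, if $c_0$ and $\gamma>0$ are small enough, the expectation of
\[
\int_{B\setminus A}v^2-\gamma\Big(N^{-1}\|v\|^4_{L^4(B)}
+m^{-2}\|\nabla v\|^2_{L^2(B)}\Big)
\]
is at least $c_1/2$. We fix signs and a translation for which this expression is
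at least $c_1/2$. Its first term is bounded by (\ref{l2bound}), and hence
\begin{equation}\label{chosen}
\int_{B\setminus A}v^2\geq\frac{c_1}2,\qquad\|v\|^4_{L^4(B)}\leq CN,\qquad
\|\nabla v\|_{L^2(B)}\leq Cm .
\end{equation}

\emph{Step 4: Definition of $h$.}
Let $G:=\{\vx\in Z_2\setminus A:|\vx|\leq1-1/m\}$. By (\ref{chosen}), the
integral of $v^2$ over $1-1/m<|\vx|<1$ is at most $C\sqrt{N/m}$. Together with
(\ref{tail}), this shows $\int_Gv^2\geq c_1/4$. H\"older's inequality
$\int_Gv^2\leq(\int_G|v|)^{2/3}(\int_Gv^4)^{1/3}$ now yields
\[
\int_G|v|\geq2c_2N^{-1/2}
\]
with a constant $c_2>0$. Note that this matches the order of (\ref{l1bound}).

Let $\rho\geq0$ be a fixed even, infinitely differentiable function with support
in $B$ and integral one. For $0<\tau\leq1$ let
$\rho_\tau:=(m/\tau)^2\rho(m\,\cdot/\tau)$ and
\[
h:=(1_G\sgn v)*\rho_\tau .
\]
We have
$\|v*\rho_\tau-v\|_{L^2(G)}\leq\frac\tau m\|\nabla v\|_{L^2(B)}\leq C\tau$ and
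$|G|\leq C/N$. Thus we can fix $\tau$ as an absolute constant such that
\begin{equation}\label{corr}
\int_Bhv=\int_G(\sgn v)\,(v*\rho_\tau)\geq(2c_2-C\tau)N^{-1/2}\geq c_2N^{-1/2}.
\end{equation}
Property (a) follows by differentiating $\rho_\tau$. Each point of $\supp h$ has
distance at most $1/m$ from $G$. Since $1/m\leq w$, this gives (b).

\emph{Step 5: The resonance condition.}
Let $g\in\cR_n$. We can write $g=\sum_{i=1}^ng_i(\vt_{\alpha_i}\cdot\vx)$ with
locally integrable $g_i$. Take $\mu$ from Lemma \ref{lazeros}. By
(\ref{moment}), $v_\mu$ is orthogonal on $B$ to all polynomials in
$\vt_{\alpha_i}\cdot\vx$. Since $v_\mu$ is bounded on $B$ and polynomials are
dense in $L^1(-1,1)$, we get $\int_Bgv_\mu=0$. With $v=v_\mu+v_{1-\mu}$,
(\ref{l1bound}) and (\ref{corr}) it follows that
\begin{align*}
CN^{-1/2}\|\mu\|\,\sup_B|h-g|&\geq\int_B(h-g)v_\mu=\int_Bhv-\int_Bhv_{1-\mu}\\
&\geq\big(c_2-C\sqrt{n/m}\big)N^{-1/2}.
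\end{align*}
The factor $N^{-1/2}$ cancels, and $\|\mu\|\leq C$ for $n\leq m$. After
decreasing $c_0$ if necessary, we obtain (c).
\end{proof}

We can now condense these elements to one function.

\begin{theorem}[Sharpness for Ridge Approximation in the Plane]\label{thsharp}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, $r\in\N$ and
$J\subset\N$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There are $f\in\cS_r(\Omega)$ and $\varepsilon>0$ such that
$E(\cR_n,f)\geq\varepsilon n^{-r}$ for all $n=2^j$, $j\in J$.
\item[(ii)] $\sum_{j\in J}1/j<\infty$.
\end{enumerate}
In particular, $\liminf_{n\to\infty}n^rE(\cR_n,f)=0$ for each
$f\in\cS_r(\Omega)$, whereas $\limsup_{n\to\infty}n^rE(\cR_n,f)>0$ for some
$f\in\cS_r(\Omega)$.
\end{theorem}

\begin{proof}
Theorem \ref{thlittle}(b) shows that (i) implies (ii). Assume (ii). By adding
the square numbers, we may suppose that $J$ is infinite. After a translation and
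dilation, $B\subset\Omega$, so it suffices to estimate errors on $B$.

Fix $a\in\N$ with $c_02^a\geq2$, and let $D\in\N$ be a constant to be chosen
below. The reciprocals of the elements of $\{D\lceil j/D\rceil:j\in J\}$ have a
finite sum. We omit finitely many of these elements and call the others
$j_1<j_2<\dots$, such that $m_i:=2^{j_i+a}$ satisfies
\[
m_1\geq m_0,\qquad\sum_{i=1}^\infty\frac{C_0}{\log_2m_i}\leq c_0 .
\]
Note that $m_{i+1}\geq2^Dm_i$. Recursively, let $h_i$ and $Z^{(i)}$ be given by
Lemma \ref{lares} for $m=m_i$ and $A=\bigcup_{l<i}Z^{(l)}$. This is possible
since $|A|\leq c_0$. For $l<i$, each point of $\supp h_l$ has distance at least
$1/m_l>1/m_i$ from $\R^2\setminus A$, so it does not belong to $\supp h_i$. Thus
the supports are pairwise disjoint. Put
\[
f:=\sum_{i=1}^\infty m_i^{-r}h_i .
\]
The series converges uniformly. Because the supports are disjoint, all
derivatives of order $r$ of all partial sums are bounded by $C_r$. Hence
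$\omega_r(f,\delta)_\infty\leq C\delta^r$, and $f\in\cS_r(\Omega)$.

Let $n=2^{j_i}$, and split the series as $f=f_{<}+m_i^{-r}h_i+f_{>}$ according
to $l<i$, $l=i$ and $l>i$. Then $\|f_>\|_\infty\leq2^{1-D}m_i^{-r}$. By
(\ref{polys}), $P_{n-1}\subset\cR_n$. Jackson's theorem with derivatives of
order $r+1$ therefore gives
\[
E(\cR_n,f_<)_B\leq Cn^{-r-1}\sum_{l<i}m_l\leq C2^{-D}m_i^{-r},
\]
where $C$ does not depend on $D$. Since $\cR_n+\cR_n=\cR_{2n}$ and
$2n\leq c_0m_i$,
\begin{align*}
E(\cR_n,f)_B&\geq m_i^{-r}E(\cR_{2n},h_i)_B-E(\cR_n,f_<)_B-\|f_>\|_\infty\\
&\geq(c_0-C2^{-D})\,m_i^{-r}.
\end{align*}
Choose $D$ with $C2^{-D}\leq c_0/2$. For all but finitely many $j\in J$ there is
an index $i$ with $j\leq j_i<j+D$. The errors decrease in $n$, so for these $j$
\[
E(\cR_{2^j},f)\geq\frac{c_0}2\,2^{-(a+D)r}\,2^{-jr}.
\]
For the finitely many other $j$ the error is positive, again by monotonicity.
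This proves (i).
\end{proof}

Because $\cM_n\subset\cR_n$, the function $f$ satisfies
$E(\cM_n,f)\neq o(n^{-r})$ for all locally integrable activation functions at
once. This exponent is the right one for some of them. Maiorov and Pinkus
\cite{MaiorovPinkus} constructed an analytic, strictly increasing sigmoid for
which three neurons approximate any continuous ridge function arbitrarily well
on a compact set. For that sigmoid, (\ref{polys}) and Jackson's theorem give
$E(\cM_n,f)=O(n^{-r})$ on the whole class $\cS_r(\Omega)$, and by Theorem
\ref{thsharp} this cannot be improved to little-$o$. For $d\geq3$, the
approximants in Theorem \ref{thlittle}(a) have continuous profiles, so the same
sigmoid achieves $o(n^{-r/(d-1)})$ for each $f\in\cS_r(\Omega)$.

\section{Conclusions}

For $r=1$, the results describe the approximation of a fixed Lipschitz function.
With at least three inputs, neither bound in (\ref{jackson}) is sharp for it,
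whatever admissible activation function is used. The bound for $\cM_n$ is not
sharp in any dimension for the logistic, inverse tangent and ELU functions. So
the exclusion of $\omega(\delta)=\delta$ from the uniform boundedness principle
corresponds to an actual gain of non-linear approximation. With two inputs,
ridge approximation does have Lipschitz counterexamples, and the scales $n=2^j$
at which they resonate are restricted exactly by $\sum1/j<\infty$.

Three questions are not settled here. For $d=2$ and general admissible $\sigma$,
we obtain $o(n^{-r/2})$ only outside the sparse sets of Theorem
\ref{thlittle}(b), and we do not know whether some activation function needs
these exceptions. The saturation case in $L^1$ is not treated. Finally, the
little-$o$ estimates give no rate that is uniform over the class, so they do not
decide whether the logarithm in the lower bounds of
\cite{GoebbelsM,MaiorovMeir} for the logistic function can be removed.

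\end{document}
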